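# Learning to Restart on Heterogeneous Tasks: Minimax Regret and an Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that restarts a randomized solver makes a new attempt at the same task, and tasks differ in ways it cannot observe. Successive attempts are therefore dependent, and optimal control requires an infinite schedule of restart times. We consider the problem of maximizing the reward collected by time $\tau$ from a stream of such tasks, with a fixed number of solvers and right-censored feedback. We prove that the minimax regret against the optimal policy is $\tau^{3/5+o(1)}$. The upper bound allows an arbitrary mixture of task types, continuous restart times and unlimited restarts, and it needs no smoothness, unimodality or moment assumption. The lower bound holds for one solver and three task types, so the square-root regret known for independent trials is unattainable. For known distributions and unit rewards, we give an efficient polynomial-time approximation scheme for the optimal schedule. We also show that, unless P = NP, there is no fully polynomial scheme even for one solver.

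## 1 Introduction

Restarts are a standard remedy for the heavy-tailed running times of randomized search. If the running-time distribution is known and is the same in every trial, a constant restart time is optimal (Luby et al., 1993). Cayci et al. (2020) showed how to learn this restart time, together with the best solver, within a time budget $\tau$. Under moment, smoothness and unimodality conditions, they obtain $O(\sqrt{\tau\log\tau})$ regret over a continuum of restart times. Their motivating application is to solve as many SAT formulas as possible in a given time.

In that application, each formula has its own running-time distribution, and a restart returns to the same formula. A failed trial is thus evidence about the task at hand. The best restart time changes from one attempt to the next, and every constant restart time can be worse than optimal by an arbitrarily large factor. The object to be learned is an infinite sequence of real numbers, and the reward rate is in general neither concave nor continuous in this sequence.

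In this paper, we determine the exponent of the minimax regret for this problem, and the approximability of the corresponding planning problem. The learning result rests on a connection between restart schedules and the records of a random permutation. This connection implies that a few schedules nearly span all the others.

### 1.1 Related Work

Luby et al. (1993) gave a universal schedule that loses a logarithmic factor on every task, and Scaman (2023) refined this guarantee. Learning a cutoff from censored, independent trials was studied by Lattimore et al. (2014), Cayci et al. (2019, 2020), and Bengs and Hüllermeier (2020). Gagliolo and Schmidhuber (2007) combine a learned cutoff with the universal schedule.

Dependence among trials through a hidden task type appears in Ruan et al. (2002). The closest work is that of Streeter et al. (2007), who posed the problem of choosing one restart schedule for an ensemble of instances. They gave a greedy 4-approximation, a quasi-polynomial approximation scheme, generalization bounds and online algorithms. Streeter and Golovin (2008) and Streeter and Smith (2008) developed efficient online algorithms for portfolios of solvers, with regret measured against a constant-factor approximation of the optimum. When the number of solvers is part of the input, the factor 4 is optimal unless P = NP (Feige et al., 2004). To our knowledge, neither the optimal regret nor the complexity of planning was known for a fixed number of solvers, or even for one.

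The contributions of this paper are as follows.

- We give an algorithm, SE-RP, whose regret against the optimal policy is $\tau^{3/5}\exp(O(\sqrt{\log\tau\log\log\tau}))$ (Theorem 6).
- We prove that every algorithm has regret $\Omega(\tau^{3/5})$ on some environment (Theorem 7).
- For any fixed number of solvers, we improve the polynomial-time approximation factor from 4 to $1+\varepsilon$ (Theorem 2).
- We prove that planning is NP-hard for one solver, even at inverse-polynomial accuracy (Theorem 3).

### 1.2 Notation

We write $\mathbb I$ for the indicator function, $[k]=\{1,\dots,k\}$, $x\wedge y=\min\{x,y\}$, $x\vee y=\max\{x,y\}$ and $(x)_+=x\vee0$. The norm $\|\cdot\|$ is Euclidean.

## 2 System Setup

Tasks are served one at a time by $K$ arms. Each task has an unobserved *type* $\theta$, drawn independently from a distribution $\mu$ on an arbitrary measurable space. Given the type, the trials on a task are independent. Each trial of arm $k$ draws a completion time and reward
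$$(X,R)\in[1,\infty]\times[0,1]$$
from a joint law that depends on $(\theta,k)$. We call $\mu$, together with these laws, the *environment*.

A trial is specified by an arm $k$ and a restart time, or cutoff, $t\in[1,\infty)$. It lasts $X\wedge t$. If $X\le t$, the trial *completes* and $(X,R)$ is observed. Otherwise, only its failure is observed.

The first completed trial solves the task and pays $R$. The controller may then start the next task. It may also first run more trials on the solved task, which take time and pay nothing. An option to skip a task can be modeled by an arm with constant $X$ and $R=0$. With a single type, this is the model of Cayci et al. (2020) with no resetting time and with completion times at least 1.

Let ${\tt REW}_\pi(\tau)$ be the reward paid by time $\tau\ge2$ under a possibly randomized, non-anticipating policy $\pi$. Define
$${\tt OPT}(\tau)=\sup_\pi\mathbb E[{\tt REW}_\pi(\tau)],\qquad {\tt REG}_\pi(\tau)={\tt OPT}(\tau)-\mathbb E[{\tt REW}_\pi(\tau)].$$
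The supremum includes policies that know the environment.

A *schedule* $S=((k_1,t_1),(k_2,t_2),\dots)$ is a sequence of trials, run until one completes. Let $u(S)\ge1$ be its mean duration and $v(S)\le1$ its mean reward on a new task. Its reward rate is $r(S)=v(S)/u(S)$, and $r^*=\sup_S r(S)\le1$.

**Assumption 1.** There is a known $B\ge2$ such that:

1. for almost every $\theta$, some arm satisfies $\mathbb P(X\le B\mid\theta)\ge1/B$;
2. $r^*\ge1/B$.

Completion times may have infinite mean, and may be infinite. With unit rewards, the second condition follows from the first after enlarging $B$.

The *fallback schedule* cycles through the arms with cutoff $B$. Put $D=KB^2$. Each cycle lasts at most $KB$ and succeeds with probability at least $1/B$. Hence the duration $U_0$ of the fallback satisfies
$$\mathbb E[U_0\mid\theta]\le D,\qquad \mathbb P(U_0>s\mid\theta)\le2e^{-s/D}.\tag{1}$$

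## 3 Application: Solving a Stream of SAT Formulas

Here a task is a satisfiable formula, an arm is a randomized solver, and $R=1$. The type of a formula is its collection of running-time distributions, and ${\tt REW}_\pi(\tau)$ counts the solved formulas.

Two types suffice to show that schedules are necessary. Let $K=1$ and $M\ge2$. With probability $1-1/M$, the formula has $X=1$ or $X=\infty$ with equal probability. With probability $1/M$, it has $X=M$.

A constant cutoff must be at least $M$ to solve the second type, and its mean duration is then at least $M$. Consider instead the schedule that repeats a block of $\lceil\log_2M\rceil$ unit trials followed by one trial of length $M$. Its mean duration is at most 4 on the first type and at most $2M$ on the second, so $u(S)\le6$. Constant cutoffs thus lose a factor of at least $M/6$ in the reward rate.

## 4 Near-Optimal Policies

We first reduce regret to a sum of losses over tasks. Define the *gap* of a schedule by
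$$\Delta(S)=r^*u(S)-v(S)\ge0.$$
Since $r^*>0$ and $u(S)\le1/r(S)$, we have $\inf_S\Delta(S)=0$.

For a policy, let $N\le\tau+1$ be the number of tasks started by time $\tau$. Let $U_i$ and $V_i$ be the total time and the reward of task $i$. Let $\mathcal H_{i-1}$ contain the earlier observations and the policy's random seed, and put
$$\Delta_i=\mathbb E[r^*U_i-V_i\mid\mathcal H_{i-1}].$$
Given $\mathcal H_{i-1}$, the trials up to the first completion follow a fixed schedule. Therefore $\Delta_i\ge0$.

Call a policy *truncated* if it cuts off by time $\tau+1$ every trial started by time $\tau$, and then runs only the fallback, if this is needed to solve task $N$. Every policy can be truncated without changing ${\tt REW}_\pi(\tau)$.

**Proposition 1 (Regret Decomposition).** We have $r^*\tau-1\le{\tt OPT}(\tau)\le r^*\tau+D+1$. Every policy with integrable $U_i$ satisfies
$${\tt REG}_\pi(\tau)\le\mathbb E\sum_{i\le N}\Delta_i+D+2,\tag{2}$$
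and every truncated policy satisfies
$${\tt REG}_\pi(\tau)\ge\mathbb E\sum_{i\le N}\Delta_i-D-2.\tag{3}$$

*Proof.* Since $\{i\le N\}\in\mathcal H_{i-1}$,
$$\mathbb E\sum_{i\le N}V_i=r^*\,\mathbb E\sum_{i\le N}U_i-\mathbb E\sum_{i\le N}\Delta_i.$$
We always have $\sum_{i\le N}U_i\ge\tau$ and $0\le\sum_{i\le N}V_i-{\tt REW}_\pi(\tau)\le1$. Thus
$$\mathbb E[{\tt REW}_\pi(\tau)]\ge r^*\tau-1-\mathbb E\sum_{i\le N}\Delta_i.$$
A truncated policy has $\mathbb E\sum_{i\le N}U_i\le\tau+1+D$, so
$$\mathbb E[{\tt REW}_\pi(\tau)]\le r^*\tau+D+1-\mathbb E\sum_{i\le N}\Delta_i.$$
The second inequality bounds ${\tt OPT}$ from above. The first, applied to the repeated use of a schedule with arbitrarily small gap, bounds it from below. Subtraction gives (2) and (3). ∎

It therefore suffices to find one good schedule. In the *planning problem*, rewards are 1 and the goal is to minimize $u(S)$. The input lists finitely many types, their probabilities, and finitely supported completion-time laws, with rational numbers written in binary. Each type can be solved by some arm. We write $u^*=\inf_Su(S)$.

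**Theorem 2 (Approximation Scheme).** For every $\varepsilon\in(0,1)$, a schedule with $u(S)\le(1+\varepsilon)u^*$ can be computed in time $f(K,\varepsilon)$ times a fixed polynomial in the input length. The output is a finite list of trials, with repetitions encoded in binary, followed by the fallback.

**Theorem 3 (Hardness of Planning).** It is NP-hard to approximate $u^*$ within a factor $1+B^{-2}$, even if $K=1$, all completion times lie in $[B]$, and $B$ is written in unary.

The proofs are in Appendices D and E. For Theorem 2, we separate the time axis into widely spaced scales. Within each scale, we enumerate the few long trials and choose the short ones by convex programming. Theorem 3 encodes the maximum independent set problem in the numbers of trials that reach each age.

## 5 Near-Optimality of Short Schedules

Although completion times may be heavy-tailed, only a logarithmically long part of a good schedule matters. Set
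$$\kappa=B(D+2),\qquad H=\lceil\kappa\ln(2\kappa\tau)\rceil+2.$$
A schedule is *short* if it consists of a finite *prefix* whose cutoffs sum to at most $H$, followed by the fallback. Its prefix has at most $H$ trials, and $u(S)\le H+D\le2H$.

**Proposition 4 (Short Schedules).** Some short schedule has gap at most $1/\tau$.

*Proof.* Take a schedule $S$ with $\Delta(S)\le\eta$ and duration $U$. Put $G(s)=\mathbb P(U>s)$ and $I(s)=\int_s^\infty G$.

Let $S^{(s)}$ follow $S$ until a time $s'\in[s,s+1]$ and then use the fallback. We choose $s'$ so that the interrupted trial has length at least 1. Comparing the two schedules on $\{U>s'\}$, and using $I(s')\ge I(s)-G(s)$, gives
$$0\le\Delta(S^{(s)})\le\eta+(D+2)G(s)-r^*I(s).\tag{4}$$

The function $y=r^*I-\eta$ therefore satisfies $y'\le-r^*y/(D+2)$ almost everywhere, and $y(0)\le v(S)\le1$. Hence $y(s)\le e^{-s/\kappa}$, and
$$G(s+1)\le I(s)\le B(\eta+e^{-s/\kappa}).$$
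By (4), $\Delta(S^{(s+1)})\le\eta+\kappa(\eta+e^{-s/\kappa})$. Take $s=H-2$ and $\eta$ sufficiently small. ∎

Short schedules still have a number of parameters that grows with $\tau$. The next section shows why this does not affect the regret exponent.

## 6 Online Learning of Restart Schedules

### 6.1 Probes and Information Structure

A *probe* of a task runs $H+1$ trials of each arm with cutoff $H$, and then runs the fallback until one of its own trials completes. Its mean duration is at most $3KH^2$.

The data $Z$ of a probe consist of the pairs $(X_{k,a},R_{k,a})$ for $k\in[K]$ and $0\le a\le H$, and of the duration $U_0$ and observed reward $V_0$ of the fallback. A censored pair is recorded as $(\infty,0)$.

One probe evaluates every short schedule. Consider a list $L$ of at most $H$ trials with cutoffs at most $H$. Let $s_{k,1}\ge\dots\ge s_{k,H}$ be its cutoffs on arm $k$, padded with zeros. Let $Y_{k,1}\le\dots\le Y_{k,H}$ be the sorted values of $X_{k,1},\dots,X_{k,H}$. Define
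$$A_L(Z)=\mathbb E_\rho\prod_{k=1}^K\prod_{a=1}^H\mathbb I\{Y_{k,\rho_k(a)}>s_{k,a}\},\tag{5}$$
where $\rho_1,\dots,\rho_K$ are independent uniform permutations of $[H]$. Uniformly permuting a sorted i.i.d. sample restores its original law. Thus $\mathbb E[A_L(Z)\mid\theta]$ is the probability that all trials in $L$ fail on type $\theta$.

Pad the prefix of a short schedule $S$ to $H$ trials with dummy trials of cutoff 0. Write $A_j$ for (5) applied to its first $j$ trials, and set
$$f^U_S(Z)=\frac1{2H}\Big[\sum_{j=1}^HA_{j-1}\,(X_{k_j,0}\wedge t_j)+A_H\,(U_0\wedge H)\Big],$$
$$f^V_S(Z)=\frac1{2H}\Big[\sum_{j=1}^HA_{j-1}R_{k_j,0}\,\mathbb I\{X_{k_j,0}\le t_j\}+A_HV_0\Big].$$
We call these the *scores* of $S$. They lie in $[0,1]$. Conditional independence and (1) give
$$2H\,\mathbb Ef^V_S=v(S),\qquad 0\le u(S)-2H\,\mathbb Ef^U_S\le1/\tau.\tag{6}$$

Running $S$ itself on a new task gives a *direct sample* for each of its scores, that is, a variable in $[0,1]$ with the same mean. For $f_S^V$, this is the reward divided by $2H$. For $f_S^U$, it is the duration, with the fallback part capped at $H$, divided by $2H$.

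A probe is expensive but informs us about all schedules. A direct sample of a nearly optimal schedule is cheap but concerns only that schedule. The next result allows us to combine the two. For a matrix $M$, its factorization norm is
$$\gamma_2(M)=\inf\Big\{\max_i\|a_i\|\,\max_j\|b_j\|:\ M_{ij}=\langle a_i,b_j\rangle\Big\}.$$

**Proposition 5 (Factorization of Scores).** Let
$$\Gamma=4KH\exp\Big(2\sqrt{K(1+\ln H)\log_2\tau}\Big).$$
For any $d=2^h\le\tau$ scores $f_1,\dots,f_d$ and any probe data $Z_1,\dots,Z_n$, the matrix $(f_i(Z_j))$ has $\gamma_2$ norm at most $\Gamma/2$.

The proof is in Appendix A. For fixed $\rho$, only the record minima of the permutations impose constraints in (5), and there are about $K\ln H$ of them.

### 6.2 SE-RP Algorithm

The algorithm, Schedule Elimination with Residual Probing, writes each surviving score as a combination of a few basis scores plus a small residual. It estimates the basis by direct samples and the residuals by probes.

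Paying for full information is the idea behind label-efficient prediction (Cesa-Bianchi et al., 2005). The basis is a regularized experimental design, as in kernel bandits (Camilleri et al., 2021), and we bound its size by the usual determinant argument (Abbasi-Yadkori et al., 2011).

Let $\Lambda=\lceil2H\ln(4K\tau)\rceil$ and $P=\lceil\frac15\log_2\tau\rceil$.

**Algorithm 1 (SE-RP).**

*Initialization.* Probe $n_0=\lceil\sqrt\tau\rceil$ tasks. Let $\mathbb T_k$ consist of 1 and the finite observed values of $X_{k,0}$. Let $\mathcal S_1$ contain all short schedules whose prefix trials $(k,t)$ satisfy $t\in\mathbb T_k$.

*Phases.* For $h=1,\dots,P$, let $\mathcal F_h$ be the set of scores of the schedules in $\mathcal S_h$, and put
$$d=2^h,\qquad\nu=\Gamma^2/d,\qquad n=\lceil64\Gamma^2\Lambda d^3\rceil.$$

1. Probe $n$ tasks. For $f\in\mathcal F_h$, set $y_f=n^{-1/2}(f(Z_1),\dots,f(Z_n))^\top$.
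2. Start with an empty basis and $M=\nu I$. While some $f\in\mathcal F_h$ has $y_f^\top M^{-1}y_f>1$, append it to the basis and add $y_fy_f^\top$ to $M$. Call the resulting basis $f_1,\dots,f_m$.
3. For each $f\in\mathcal F_h$, define $w_i(f)=y_{f_i}^\top M^{-1}y_f$ and the residual $g_f=f-\sum_iw_i(f)f_i$.
4. Probe $n$ new tasks, and let $\bar g_f$ be the average of $g_f$ on them.
5. For each $i\in[m]$, run the schedule of $f_i$ on $2\Lambda d^4$ new tasks. Let $\bar f_i$ be the average of the direct samples.
6. Set $\hat f=\bar g_f+\sum_iw_i(f)\bar f_i$ and $\hat r(S)=2H\hat f^V_S/(1\vee2H\hat f^U_S)$. Keep
$$\mathcal S_{h+1}=\Big\{S\in\mathcal S_h:\ \hat r(S)\ge\max_{S'\in\mathcal S_h}\hat r(S')-10H4^{-h}\Big\}.$$

*Exploitation.* Use any schedule in $\mathcal S_{P+1}$ on all remaining tasks.

**Theorem 6 (Regret Upper Bound for SE-RP).** Under Assumption 1, for an absolute constant $C$,
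$${\tt REG}_{\text{SE-RP}}(\tau)\le C\,K^3H^6\exp\Big(4\sqrt{K(1+\ln H)\log_2\tau}\Big)\,\tau^{3/5},$$
where $H=O(KB^3\log(KB\tau))$. For fixed $K$ and $B$, this is $\tau^{3/5}\exp(O(\sqrt{\log\tau\log\log\tau}))$, uniformly over environments.

**Remark.** The proof is in Appendix B. To see the exponent, ignore $\tau^{o(1)}$ factors and suppose that the surviving schedules have gaps $O(\varepsilon)$. Estimating $d$ basis scores to accuracy $\varepsilon$ takes $d/\varepsilon^2$ tasks and costs $d/\varepsilon$ in regret. The residuals have variance $1/d$, so they require $1/(d\varepsilon^2)$ probes. With $d=\varepsilon^{-1/2}$, the total regret is $\varepsilon^{-3/2}+\tau\varepsilon$, which is of order $\tau^{3/5}$ at $\varepsilon=\tau^{-2/5}$.

### 6.3 Regret Lower Bound

**Theorem 7 (Regret Lower Bound).** There is an absolute $c>0$ such that the following holds for all sufficiently large $\tau$. For every policy $\pi$, there is an environment with one arm, three types, unit rewards and completion times in $[1,50]$ on which
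$${\tt REG}_\pi(\tau)\ge c\,\tau^{3/5}.$$

The proof, in Appendix C, starts from an environment in which many first cutoffs are equally good. It then favors one of them by changing the dependence between trials, while keeping the law of a single trial fixed.

Duplicating the arm extends the bound to every $K$. Theorems 6 and 7 therefore give, for all fixed $K\ge1$ and $B\ge50$,
$$\inf_\pi\ \sup_{\text{environments satisfying Assumption 1}}{\tt REG}_\pi(\tau)=\tau^{3/5+o(1)}.$$

## 7 Conclusions

When restarts return to the same task and tasks differ, the minimax regret exponent is $3/5$. Three types are enough to force this exponent, and arbitrary mixtures do not increase it. For a fixed number of solvers and unit rewards, planning admits an efficient approximation scheme, and admits no fully polynomial scheme unless P = NP.

The regret bounds differ by a subpolynomial factor, and we have not determined the optimal dependence on $K$ and $B$. SE-RP enumerates schedules, so for fixed $K$ and $B$ it uses quasi-polynomially many arithmetic operations in $\tau$. Whether polynomially many suffice remains open.

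## Appendix A. Proof of Proposition 5

We use the following standard properties of $\gamma_2$ (see Matoušek et al., 2020).

- It is a norm, and deleting or duplicating rows or columns does not increase it.
- It is submultiplicative under entrywise products, and $\gamma_2(xy^\top)\le\|x\|_\infty\|y\|_\infty$.
- On a block-diagonal matrix, it equals the maximum over the blocks.
- The singular values of a $d\times n$ matrix $M$ sum to at most $\gamma_2(M)\sqrt{dn}$.

The first lemma applies the divide-and-conquer recursion of Bentley (1980).

**Lemma 8.** Let $g(h,m)$ be the supremum of $\gamma_2$ over matrices with at most $2^h$ rows and entries of the form $\prod_{l=1}^m\mathbb I\{y_{jl}>s_{il}\}$. Then $g(h,1)\le h+1$, and $g(h,m)\le z^m(1+1/z)^h$ for every $z\ge1$.

*Proof.* Clearly $g(0,m)\le1$ and $g(h,0)\le1$. For $h,m\ge1$, sort the rows by $s_{im}$ and split them into a lower half $I_1$ and an upper half $I_2$. Let $J_1$ contain the columns with $y_{jm}\le\max_{i\in I_1}s_{im}$, and let $J_2$ contain the others.

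The block $I_2\times J_1$ is zero. On $I_1\times J_2$, the last factor equals 1. The two remaining blocks form a block-diagonal matrix. Therefore
$$g(h,m)\le g(h-1,m)+g(h-1,m-1),$$
and both bounds follow by induction. ∎

**Lemma 9.** Put $\lambda=K(1+\ln H)$. For at most $2^h$ lists $L_i$ and any probe data $Z_j$,
$$\gamma_2\big((A_{L_i}(Z_j))_{i,j}\big)\le e^{2\sqrt{\lambda h}}.$$

*Proof.* Fix $\rho$. Call position $a$ a *record* of $\rho_k$ if $\rho_k(a)<\rho_k(a')$ for all $a'<a$. If $a$ is not a record, some record $a'<a$ has $\rho_k(a')<\rho_k(a)$. The constraint at $a'$ in (5) then implies the constraint at $a$, because
$$Y_{k,\rho_k(a)}\ge Y_{k,\rho_k(a')}>s_{k,a'}\ge s_{k,a}.$$
The product in (5) may thus be restricted to records. These positions depend on neither the list nor the probe. So Lemma 8 applies, with $m=m(\rho)$ equal to the total number of records.

In a uniform permutation, the record indicators are independent and position $a$ is a record with probability $1/a$ (Rényi, 1962). Hence
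$$\mathbb E_\rho z^{m(\rho)}=\prod_{a=1}^H\Big(1+\frac{z-1}a\Big)^K\le e^{(z-1)\lambda}.$$
By convexity, the norm in question is at most $\exp((z-1)\lambda+h/z)$. Take $z=1+\sqrt{h/\lambda}$. ∎

*Proof of Proposition 5.* Regard each term in a score as a matrix indexed by schedules and probes. The identity
$$X_{k_j,0}\wedge t_j=\sum_k\int_0^H\mathbb I\{k_j=k,\ s<t_j\}\,\mathbb I\{s<X_{k,0}\}\,ds$$
shows that this factor has norm at most $KH$. Splitting by arm and using Lemma 8, the factor $R_{k_j,0}\mathbb I\{X_{k_j,0}\le t_j\}$ has norm at most $K(h+2)\le KH$. The factors $U_0\wedge H$ and $V_0$ have norm at most $H$.

By Lemma 9, the rows of each of the two kinds of score form a matrix of norm at most
$$\frac{H+1}{2H}\,KH\,e^{2\sqrt{\lambda h}}\le\Gamma/4.$$
The triangle inequality completes the proof. ∎

## Appendix B. Proof of Theorem 6

For the analysis, we let the algorithm continue beyond time $\tau$. We have $|\mathcal F_h|\le2(4K\tau)^H$, so
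$$|\mathcal F_h|\,e^{-\Lambda}\le1/\tau.\tag{7}$$

We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) in the following form. Let $W_1,\dots,W_n$ be independent positive semidefinite $d\times d$ matrices with $\mathbb EW_j=I$ and $W_j\preceq LI$. Then $\frac1n\sum_jW_j\succeq I/2$ with probability at least $1-de^{-n/(8L)}$.

**Lemma 10.** In phase $h$, the basis has fewer than $d$ members. Given the earlier phases, with probability at least $1-5/\tau$,
$$|\hat f-\mathbb Ef|\le d^{-2}\qquad\text{for all }f\in\mathcal F_h.$$

*Proof.* **Step 1: the basis.** Each addition more than doubles $\det M$. Suppose that $d$ additions occur, and let $s_l$ be the singular values of the matrix with rows $y_{f_1},\dots,y_{f_d}$. Proposition 5 gives $\sum_ls_l\le\Gamma\sqrt d/2$. Since $\ln(1+x^2)\le x$ for $x\ge0$,
$$d\ln2<\sum_l\ln(1+s_l^2/\nu)\le\frac{\Gamma\sqrt d}{2\sqrt\nu}=\frac d2,$$
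which is a contradiction.

Now fix $f$, and write $w=w(f)$ and $z=M^{-1}y_f$. Then $y_f-\sum_iw_iy_{f_i}=\nu z$, and $\nu\|z\|^2+\|w\|^2=y_f^\top M^{-1}y_f\le1$. Therefore
$$\|w\|\le1,\qquad\frac1n\sum_{j=1}^ng_f(Z_j)^2\le\nu.\tag{8}$$

**Step 2: the residual variance.** Fix a $d$-tuple of members of $\mathcal F_h$, and let $\phi(Z)\in[0,1]^d$ be its vector of values. Put $\Sigma=\mathbb E\phi\phi^\top$, and let $\hat\Sigma$ be its empirical version on the first batch of probes. The matrices
$$W_j=(\Sigma+\nu I)^{-1/2}\big(\phi(Z_j)\phi(Z_j)^\top+\nu I\big)(\Sigma+\nu I)^{-1/2}$$
have mean $I$ and norm at most $1+d/\nu\le2d^2$. Thus
$$\Sigma\preceq2\hat\Sigma+\nu I\tag{9}$$
except with probability $de^{-4\Lambda d}$. By (7), there are at most $e^{\Lambda d}/\tau$ tuples. So (9) holds for all of them with probability at least $1-1/\tau$.

Apply (9) to the tuple $(f,f_1,\dots,f_m)$, padded to length $d$, and to the coefficient vector $(1,-w,0,\dots,0)$. Together with (8), this gives $\mathbb Eg_f^2\le4\nu$, where the expectation is over a new probe.

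**Step 3: estimation.** Condition on a first batch for which (9) holds for all tuples. Since $|g_f|\le2\sqrt d$, Bernstein's inequality gives, except with probability $2e^{-\Lambda}$,
$$|\bar g_f-\mathbb Eg_f|\le\sqrt{\frac{8\nu\Lambda}n}+\frac{8\sqrt d\,\Lambda}{3n}\le\frac1{2d^2}.$$
Since $\|w\|\le1$, Hoeffding's inequality gives, except with probability $2e^{-\Lambda}$,
$$\Big|\sum_iw_i(\bar f_i-\mathbb Ef_i)\Big|\le\frac1{2d^2}.$$
A union bound over $f$ and (7) finish the proof. ∎

**Lemma 11.** Let $r^\dagger=\max_{S\in\mathcal S_1}r(S)$. Then $\mathbb E[r^*-r^\dagger]\le1/\tau+3H^2/\sqrt\tau$.

*Proof.* Take the schedule from Proposition 4. Round each prefix cutoff $t$ on arm $k$ down to the nearest $t'\in\mathbb T_k$, obtaining $S'\in\mathcal S_1$. Run both schedules on a new task with the same trial outcomes.

If a prefix trial has $t'<X\le t$, then $X$ is the unique largest value not exceeding $t$ among itself and the $n_0$ initial samples of that arm. These $n_0+1$ variables are i.i.d., so this event has probability at most $1/(n_0+1)$.

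If none of these at most $H$ events occurs, $S'$ earns the same reward in no more time. Otherwise, the conditional mean increase in $r^*U-V$ is at most $H+D+1\le3H$. Thus $\mathbb E\Delta(S')\le1/\tau+3H^2/\sqrt\tau$. Finally, $r^*-r^\dagger\le\Delta(S')$ because $u(S')\ge1$. ∎

*Proof of Theorem 6.* With probability at least $1-5P/\tau$, the estimates in Lemma 10 hold in every phase. On this event, (6) and the bounds $u(S)\ge1$ and $r(S)\le1$ give
$$|\hat r(S)-r(S)|\le4H4^{-h}+1/\tau\le5H4^{-h}.$$
Hence a best schedule of $\mathcal S_1$ is never eliminated, and every $S\in\mathcal S_h$ satisfies $r^\dagger-r(S)\le80H4^{-h}$. Since $u(S)\le2H$,
$$\Delta(S)\le2H(r^*-r^\dagger)+160H^24^{-h}\qquad(S\in\mathcal S_h).\tag{10}$$

We now bound the sum in (2), using $N\le2\tau$ and $\tau^{1/5}\le2^P\le2\tau^{1/5}$.

- Each probe has $\Delta_i\le3KH^2$, and there are $O(\Gamma^2\Lambda8^P)$ probes. They contribute $O(KH^2\Gamma^2\Lambda\tau^{3/5})$.
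- Every other task has $\Delta_i\le2H$. The event that some phase fails therefore contributes $O(HP)$.
- By Lemma 11, the first term in (10) contributes $O(H^3\sqrt\tau)$.
- The second term in (10) contributes $O(H^2\Lambda8^h)$ in phase $h$, and $O(H^2\tau4^{-P})$ during exploitation.

Since $\Lambda=O(H^2)$, the sum has the stated order. ∎

## Appendix C. Proof of Theorem 7

**Step 1: the environments.** Fix an integer $J\ge1$ and $a\in(0,1/10]$, and put $p=1/(32J)$. Define
$$x_0=1,\qquad x_{i+1}=x_i+\frac{4p}{9/8-ip}\quad(0\le i<2J).$$
Then $x_{2J}\le5/4$. Let $I_j=[x_{2j-1},x_{2j})$ for $j\in[J]$.

In environment 0, a task is *hard* with probability $1/2$, and then $X=b$. Otherwise it is *easy* and has a uniform sign $\sigma\in\{-1,1\}$. For an easy task,
$$\mathbb P(X=1)=\tfrac78,\qquad\mathbb P(X=x_i)=p\quad(i\in[2J]),\qquad\mathbb P\big(X=b-\tfrac{1-\sigma}2\big)=\tfrac1{16}.$$
Choose $b$ so that the mean of $X$ over easy tasks is 4. This gives $49<b<50$.

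Environment $j\in[J]$ differs only in that an easy task of sign $\sigma$ has mass $p(1+\sigma a)$ at $x_{2j-1}$ and mass $p(1-\sigma a)$ at $x_{2j}$. All these environments satisfy Assumption 1 with $B=50$.

**Step 2: the optimal schedules.** Let $\bar F$ be the survival function of an easy task, averaged over $\sigma$. It is the same in all the environments. On $[1,b-1)$, define
$$\Phi(t)=t+\int_0^t\bar F(s)\,ds+4\bar F(t).$$
We have $\Phi(1)=5/2$. Between $x_i$ and $x_{i+1}$ the function rises by $4p$, and at $x_{i+1}$ it drops by $4p$. Hence $\Phi\ge5/2$, with equality at every $x_i$.

Call a schedule *regular* if $t_1<b-1$ and $t_2\ge b$. In environment $j$, an easy task of sign $\sigma$ has survival function $\bar F(t)-\sigma pa\,\mathbb I\{t\in I_j\}$ for $t<b-1$, and mean $4+\sigma(1/32-pa|I_j|)$. Averaging over types, a regular schedule satisfies
$$2u(S)=b+\Phi(t_1)-g_j\,\mathbb I\{t_1\in I_j\},\qquad g_j=pa\Big(\frac1{32}-pa|I_j|\Big)\ge\frac{pa}{64}.$$
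In environment 0, the last term is absent.

An irregular schedule has $2u(S)\ge b+3$ in every environment. Indeed, if $t_1\ge b$, then $2u(S)=b+4$. In the other cases, a hard task takes at least $b+2$ and an easy task takes at least 1.

We may assume that the policy is truncated. Let $\delta_i=\mathbb E[U_i\mid\mathcal H_{i-1}]-u^*$. Since $u^*\le27$, we have $\Delta_i\ge\delta_i/27$. The calculations above give three facts.

- (a) In environment 0, an irregular schedule has $\delta_i\ge1/4$.
- (b) In environment 0, $\delta_i$ is at least the conditional mean number of trials made after task $i$ is solved.
- (c) In environment $j\ge1$, $\delta_i\ge pa/128$ unless the schedule is regular with $t_1\in I_j$.

**Step 3: the information in one task.** Fix the history before a task, and let $\delta$ be its excess time in environment 0. Let $\chi_j$ be the Kullback–Leibler divergence of its observations in environment 0 from those in environment $j$. We claim that
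$$\sum_{j=1}^J\chi_j\le256p^2a^2+109a^2\delta.\tag{11}$$
We use the bound $\mathrm{KL}(\mathbb P\|\mathbb Q)\le\mathbb E_{\mathbb P}(d\mathbb Q/d\mathbb P-1)^2$, valid when $d\mathbb Q/d\mathbb P\ge1/2$. We also use that revealing the type can only increase the divergence. Given the type, one trial contributes at most $2pa^2$ for each $j$, hence at most $a^2$ to the sum over $j$.

If the schedule is irregular, reveal the type at the start. The mean number of trials is at most $27+\delta$, which is at most $109\delta$ by (a). This proves (11) in this case.

If the schedule is regular, let $Y$ be the observations up to the first completion. The likelihood ratio of $(\theta,Y)$ is 1 for a hard task and $(1+\sigma\xi_j)(1+\sigma\zeta_j)$ for an easy task, where:

- $\xi_j=-pa/\bar F(t_1)$ if the first trial fails and $t_1\in I_j$, and $\xi_j=0$ otherwise;
- $\zeta_j=a$ or $-a$ if the observed completion time is $x_{2j-1}$ or $x_{2j}$, respectively, and $\zeta_j=0$ otherwise.

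We have $|\xi_j|\le16pa\le a$, and at most one $\xi_j$ is nonzero. If $\zeta_j\ne0$, then in environment 0 the task is easy and its sign is uniform given $Y$. The likelihood ratio of $Y$ alone is then $1+\xi_j\zeta_j$. In every case, that ratio is within $|\xi_j|$ of 1. So $Y$ contributes at most $256p^2a^2$ to the sum.

If further trials follow $Y$, reveal the type before them. The ratio of its two posterior distributions is within $4a$ of 1, and it differs from 1 for at most two values of $j$. This revelation contributes at most $32a^2$, and each further trial contributes at most $a^2$. By (b), the expected total is at most $33a^2\delta$. This proves (11).

**Step 4: the regret.** Take $J=\lceil\tau^{1/5}\rceil$ and $a=c_0/J$, where $c_0$ is a small absolute constant. We may assume that the regret is at most $\tau^{3/5}$ in all $J+1$ environments, since otherwise the theorem holds.

Let $\mathbb P_j$ be the law of the whole history in environment $j$. By (3), $\mathbb E_0\sum_{i\le N}\delta_i=O(\tau^{3/5})$. The chain rule and (11) give
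$$\frac1J\sum_{j=1}^J\mathrm{KL}(\mathbb P_0\|\mathbb P_j)=O\Big(\frac{c_0^2\tau}{J^5}+\frac{c_0^2\tau^{3/5}}{J^3}\Big)=O(c_0^2).$$
By Pinsker's inequality, we can fix $c_0$ so that the average total variation distance is at most $1/400$.

Let $N_j$ count the tasks $i\le N$ whose schedule is regular with $t_1\in I_j$. Since $\sum_jN_j\le N\le2\tau$, for large $\tau$ some $j$ satisfies
$$\mathbb E_jN_j\le2\tau\Big(\frac1J+\frac1{400}\Big)\le\frac\tau{100}.$$
On the other hand, $\mathbb E_jN\ge\mathbb E_j{\tt REW}_\pi(\tau)\ge\tau/27-1-\tau^{3/5}\ge\tau/30$. By (c) and (3), the regret in environment $j$ is at least
$$\frac{pa}{128\cdot27}\cdot\frac\tau{50}-D-2=\Omega(\tau/J^2)=\Omega(\tau^{3/5}).\qquad∎$$

## Appendix D. Proof of Theorem 2

The separation into scales follows the shifting method for latency objectives of Sitters (2014).

The input yields a constant $B$ for Assumption 1 with polynomially many bits. Let $\bar F_{\theta,k}$ be the survival function of arm $k$ on type $\theta$. For a schedule or finite list $S$, let $G_S(s)$ be the probability that a new task is unsolved at time $s$. A finite list idles after its last trial. For an integer $Q\ge2$ and $T\ge1$, put
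$$\mathcal J_T(g)=\int_{T/Q}^Tg(s)\,ds+6T\,g(T).$$

**Lemma 12.** Given integers $T\ge1$ and $Q\ge2$, and $\xi\in(0,1)$, one can compute a list $L$ of total length at most $2T$ and a number $\Upsilon$ such that
$$\mathcal J_T\big(G_L(\,\cdot+T/Q)\big)\le\Upsilon\le\inf_S\mathcal J_T(G_S)+\xi.$$
The running time is a function of $(K,Q)$ times a fixed polynomial in the input length, $\log T$ and $\log(1/\xi)$.

*Proof.* Let $p=5Q$ and $\omega=T/p$. A *standard length* is a power of $1+1/p$ in $[1,2\omega]$. It is *small* if it is at most $\omega/(Kp(p+1))$.

A *plan* is a sequence of at most $2p$ consecutive segments. Their lengths are multiples of $\omega/p$ and sum to at most $T+3\omega$. Each segment is one of the following:

- a single trial of a specified arm, whose cutoff is the length of the segment;
- a *batch*, given by counts $n_{k,\ell}\ge0$ for arms $k$ and standard lengths $\ell$, with $\sum_{k,\ell}\ell\,n_{k,\ell}$ at most the length of the segment.

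There are at most $p$ batches. Counts for small lengths may be real, and the other counts are integers. Define
$$\Psi(s)=\sum_\theta\mu(\theta)\prod_{\text{single trials}}\bar F_{\theta,k}(\text{length of its segment before }s)\prod_{\text{batches ending by }s}\ \prod_{k,\ell}\bar F_{\theta,k}(\ell)^{n_{k,\ell}}.$$

*From a schedule to a plan.* Lay out the trials of $S$ at their full cutoffs, and cut at time $T$. At most $p$ trials occupy an interval $(a,b]$ that contains a multiple of $\omega$. Make these the single-trial segments. The other trials between two consecutive multiples of $\omega$ form one batch, with their cutoffs rounded up to standard lengths. Then round every segment length up to a multiple of $\omega/p$.

These roundings add at most $3\omega$ in total. All work done by $S$ by time $i\omega$ is therefore counted in $\Psi((i+3)\omega)$. Hence
$$\Psi(s+4\omega)\le G_S(s)\qquad(0\le s\le T).\tag{12}$$

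*From a plan to a list.* Round all counts up. The small lengths sum to at most $\omega/(Kp)$, so each batch grows by at most $\omega/p$. Remove idle time and all trials shorter than 1, which cannot complete. The resulting list has length at most $T+4\omega\le2T$, and
$$G_L(s+\omega)\le\Psi(s).\tag{13}$$

*Optimization.* Since $5\omega=T/Q$, it suffices to minimize $\mathcal J_T(\Psi(\,\cdot+4\omega))$ over plans. In the batch factors, replace $\bar F$ by $\bar F\vee\frac{\xi}{14T}$. This preserves (13). It adds at most $\xi/2$ to the objective of the plan in (12), because that plan has integer counts.

The number of choices for the segments and integer counts is bounded by a function of $(K,Q)$, and we enumerate them. For each choice, the objective is a nonnegative combination of polynomially many exponentials of linear forms in the real counts. It is therefore convex and Lipschitz, and its domain is a product of simplices. The ellipsoid method (Grötschel et al., 1988) finds a feasible point, and an upper bound on its value, within $\xi/2$ of the minimum in the stated time. ∎

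*Proof of Theorem 2.* Let $q=\lceil24/\varepsilon\rceil$ and $Q=2^q$. For each shift $j\in\{0,\dots,q-1\}$, set $T_b=2^jQ^b$ for $b\ge-1$. Let $b^*$ be the first $b\ge0$ with $T_b\ge D$.

Apply Lemma 12 at $T_0,\dots,T_{b^*}$ with $\xi=\varepsilon/(2(b^*+1))$, obtaining lists $L_b$ and numbers $\Upsilon_b$. Let $\hat S$ run $L_0,\dots,L_{b^*}$ and then the fallback.

Put $g_b(s)=G_{L_b}(s+T_{b-1})$. The list $L_b$ starts by time $4T_{b-1}$, so $G_{\hat S}(s+5T_{b-1})\le g_b(s)$. Therefore
$$\int_{6T_{b-1}}^{6T_b}G_{\hat S}\le\int_{T_{b-1}}^{T_b}g_b+5T_b\,g_b(T_b).$$
The fallback starts by time $4T_{b^*}$ and is reached with probability at most $g_{b^*}(T_{b^*})$. By (1), the integral beyond $6T_{b^*}$ is at most $T_{b^*}g_{b^*}(T_{b^*})$. Since $T_{-1}<1$, every schedule $S$ has $G_S(T_{-1})=1$, and so
$$u(\hat S)\le6T_{-1}+\sum_{b=0}^{b^*}\Upsilon_b\le u(S)+6\sum_{b\ge-1}T_bG_S(T_b)+\frac\varepsilon2.$$

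Monotonicity of $G_S$ gives $\sum_{i\in\mathbb Z}2^iG_S(2^i)\le2u(S)$. The average of the right-hand side over the $q$ shifts is thus at most $(1+12/q)u(S)+\varepsilon/2\le(1+\varepsilon)u(S)$. Output the schedule whose computed bound $6T_{-1}+\sum_b\Upsilon_b$ is smallest. ∎

## Appendix E. Proof of Theorem 3

Take a graph on $[n]$, $n\ge2$, with edge set $E$ and independence number $\alpha$. Put
$$q=1-1/n,\qquad\gamma=1/(2n^5),\qquad B=1000n^9.$$

There is one type for each vertex, one for each edge, and an empty type. We identify a type with its vertex set $A$. A trial on type $A$ that reaches an age $i\in A$ completes at that age with probability $1/n$. If it misses these chances, it completes at time $B$. A nonempty type has probability $w_A/B$, where
$$w_{\{i\}}=\frac{n(1+\gamma)-\gamma n^2\deg i}{q^{\,n-i+1}},\qquad w_{\{i,j\}}=\frac{\gamma n^2}{q^{\,2n-i-j+2}}.$$
These weights are positive. Since $q^n\ge1/4$, their sum $W$ is at most $10n^2$. The empty type has probability $p_0=1-W/B$.

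**Step 1: reduction to counts.** A schedule with finite mean has finitely many trials with cutoff below $B$, followed by one with cutoff at least $B$. Let $m_i$ count the former trials that have cutoff at least $i$. Then $m_1\ge\dots\ge m_n\ge0$, and these trials have total length at least $\sum_im_i$. Every such integer vector $m$ arises from a schedule for which this length is exactly $\sum_im_i$. Define
$$\Phi(m)=\sum_im_i+\sum_{A\ne\emptyset}w_A\prod_{i\in A}q^{m_i+1}.$$
The product is the probability that type $A$ misses all of its early chances. Hence every schedule has $u(S)\ge p_0B+p_0\Phi(m)$, and the schedule that realizes $m$ exactly has $u(S)\le p_0B+\Phi(m)+nW/B$. Since $\min\Phi\le\Phi(0)\le W$,
$$|u^*-p_0B-\min\Phi|\le100n^4/B=\gamma/5.\tag{14}$$

**Step 2: the minimum of $\Phi$.** Put $x_i=m_i-(n-i)$, $y_i=q^{x_i}$ and $\phi(x)=x+n(q^x-1)$. Expanding gives
$$\Phi(m)=\Phi_0+\sum_i\phi(x_i)-\gamma n\sum_i(1-y_i)+\gamma n^2\sum_{\{i,j\}\in E}(1-y_i)(1-y_j),$$
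where $\Phi_0=\binom n2+n^2(1+\gamma)-\gamma n^2|E|$.

The function $\phi$ is convex, with $\phi(0)=\phi(1)=0$, $\phi(2)=1/n$ and $\phi(-1)=1/(n-1)$. Also $0<y_i<3$, because $x_i\ge-(n-1)$. If some $x_i\notin\{0,1\}$, it follows that
$$\Phi(m)\ge\Phi_0+1/n-\gamma n^2-\gamma n^4\ge\Phi_0.$$

Every $x\in\{0,1\}^n$ gives an admissible vector $m$. If $x$ is the indicator of a set $A$ spanning $e(A)$ edges, then $\Phi(m)=\Phi_0-\gamma(|A|-e(A))$. The maximum of $|A|-e(A)$ is $\alpha$, since deleting one endpoint of each spanned edge leaves an independent set. Thus $\min\Phi=\Phi_0-\gamma\alpha$.

Finally, $u^*\le B$, so an approximation within a factor $1+B^{-2}$ has additive error at most $1/B\le\gamma/5$. By (14), it determines $\alpha$. ∎
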